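\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\i}{\mathrm{i}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Sd}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Log}{\operatorname{Log}}

\title{Minimax Inference for Quasi-Infinitely Divisible Mixtures in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the weight, mean and covariance matrix of the normal component in the mixture $p\N(m,\Sigma)+(1-p)\N(m,\Sigma)*\Lambda$ on $\R^d$, where $\Lambda$ is an unknown supersmooth distribution of order $\gamma$. For $p>1/2$ this law is quasi-infinitely divisible, and for $d=1$ Panov and Ryabchenko~\cite{PR} bounded the errors of Fourier estimates. We prove upper and lower bounds in arbitrary dimension. For $\gamma<2$ no estimate has a polynomial rate on the line, but the problem becomes easier as $d$ grows. With $L=\log n$, minus the logarithm of the minimax risk for $p$ has the successive orders $L^{\gamma/2}$, $(dL)^{\gamma/(2+\gamma)}$, $(dL^3)^{\gamma/(4+2\gamma)}$ and $L$, with transitions at $d\asymp L^{\gamma/2}$, $L$ and $L^{4/\gamma-1}$. Beyond the last transition all observations can be assigned to their components, and the rates for $p$, $m$ and $\Sigma$ are parametric. In low dimensions we find the exact exponent for every $\gamma>0$.
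\end{abstract}

\section{Introduction}
A probability law is quasi-infinitely divisible (QID) when its characteristic function is a ratio of two infinitely divisible characteristic functions. Such a law has a L\'evy--Khintchine representation with a signed spectral measure. The theory was developed by Lindner, Pan and Sato~\cite{LPS} on the line, and by Berger, Kutlu and Lindner~\cite{BKL} in $\R^d$.

A basic example is the contamination model
\begin{equation}\label{model}
\mu=p\,\N(m,\Sigma)+(1-p)\mu^\circ,\qquad \mu^\circ=\N(m,\Sigma)*\Lambda,
\end{equation}
which is QID for $p>1/2$. We assume that the characteristic function $\H$ of the probability measure $\Lambda$ satisfies
\begin{equation}\label{ss}
|\H(u)|\le c_1e^{-c_2|u|^\gamma},\qquad u\in\R^d.
\end{equation}
Panov and Ryabchenko~\cite[Theorem~2]{PR} treat $d=1$, $m=0$, $p>1/2$ and $\Sigma\le\bar\sigma^2$, under an additional moment condition. Using frequencies in $[\eps U_n,U_n]$, they estimate $-\log p$ from $n$ observations with error of order at most
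\begin{equation}\label{old}
\sqrt{\log(nU_n^2)/n}\;e^{\bar\sigma^2U_n^2/2}+e^{-c_2\eps^\gamma U_n^\gamma},
\end{equation}
and they give related bounds for the other elements of the characteristic triplet. They prove no lower bound. Their later paper~\cite{PR2} concerns univariate mixtures of a discrete and a continuous law.

On the line, closely related problems are the estimation of a null distribution (Cai and Jin~\cite{CJ}, Kotekal and Gao~\cite{KG}), deconvolution with an atom (Gugushvili, van Es and Spreij~\cite{GES}), and deconvolution with unknown noise level (Butucea and Matias~\cite{BM}). In $\R^d$, Diakonikolas et al.~\cite{DIKP} estimate $m$ for known $\Sigma$ and arbitrary shifts, where the rates are logarithmic. It is also known that a higher dimension can help in estimating the common mean of normal vectors with unequal variances (Chierichetti et al.~\cite{CDKL}, Compton and Valiant~\cite{CV}). We are not aware of earlier work on the role of the dimension under~\eqref{ss}.

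\medskip
\textit{Contribution.} We allow any weight bounded away from zero and impose no moment condition. We answer two questions.
\begin{enumerate}
\item How far can~\eqref{old} be improved on the line? Theorem~\ref{thm1} gives the exact minimax exponent, which persists in low dimensions. The rate is polynomial if and only if $\gamma\ge2$.
\item Can multivariate observations beat this rate? They can. Theorem~\ref{thm2}, our main result, determines the minimax risks for all $\gamma<2$ and $d\le n$, up to constant factors in the exponent. A polynomial rate for $p$ is possible exactly when $d\gtrsim(\log n)^{4/\gamma-1}$. Theorem~\ref{thm3} gives parametric rates for every $\gamma>0$ once $d$ exceeds a power of $\log n$.
\end{enumerate}
The gain comes from the positivity of $\Lambda$. In high dimension, a probability measure satisfying~\eqref{ss} puts very little mass on a large ball around the origin. We exploit this by estimating a smoothed indicator of the ball without bias.

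Several tools are borrowed. The preliminary estimate is a variant of the Fourier estimates in~\cite{BR,CJ,PR}. The Gaussian reweighting identities of Section~\ref{sec4} appear in~\cite{DIKP}. Polynomial approximation and moment matching are classical in functional estimation~\cite{LNS,CL}. Carpentier et al.~\cite{CDRV} combined Chebyshev polynomials with empirical Laplace transforms for one-sided contamination on the line, and our construction is a radial relative of theirs.

\medskip
\textit{Structure.} Section~\ref{sec2} introduces the class of distributions. Sections~\ref{sec3} and~\ref{sec4} describe the estimates. The theorems are stated in Section~\ref{sec5} and proved in Section~\ref{sec6}.

\section{Quasi-infinitely divisible mixtures}\label{sec2}
\subsection{Definition and spectral representation}
The characteristic function of~\eqref{model} is
\begin{equation}\label{phi}
\phi(u)=p\,e^{\i\langle m,u\rangle-\langle u,\Sigma u\rangle/2}\,\zeta(u),\qquad \zeta(u)=1+\frac{1-p}{p}\H(u).
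\end{equation}
For $p>1/2$, Cuppens' expansion of the principal logarithm (see \cite[Theorem~3.2]{BKL}) shows that $\Log\zeta$ is the Fourier transform $\F[\nu]$ of
\[
\nu=\sum_{j\ge1}\frac{(-1)^{j+1}}{j}\Bigl(\frac{1-p}{p}\Bigr)^j\Lambda^{*j},\qquad \nu(\R^d)=-\log p.
\]
Thus $m$ is the drift, $\Sigma$ is the Gaussian part of the triplet, and $p$ determines the mass of the quasi-L\'evy measure $\nu$. We write $s$ for the density of $\nu$.

Fix $p_0\in(0,1)$, $c_1>1$ and $B,c_2,\gamma>0$. Let $\Sd_d$ be the class of laws~\eqref{model} satisfying~\eqref{ss} and
\begin{equation}\label{par}
p\in[p_0,1],\qquad |m|\le B,\qquad 0\preceq\Sigma\preceq I.
\end{equation}
A bound $\Sigma\preceq\bar\sigma^2I$ reduces to this one by rescaling, which replaces $c_2$ by $c_2\bar\sigma^{-\gamma}$. For an i.i.d.\ sample $X_1,\dots,X_n$ from $\mu$, put
\[
\RR^p_{n,d}=\inf_{\hat p}\sup_{\mu\in\Sd_d}\E|\hat p-p|.
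\]
Define $\RR^m_{n,d}$ and $\RR^\Sigma_{n,d}$ likewise, with the Euclidean and the operator norm. Our estimates may use auxiliary randomness. Since the losses are convex, it can be averaged out without increasing the risk.

Throughout, $L=\log n$ and $n$ is sufficiently large. The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $p_0,B,c_1,c_2,\gamma$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_1$ for the total variation norm, and $\Pi$ for the Euclidean projection onto the relevant convex set in~\eqref{par}. The law $\N(0,vI)$ and its density are both denoted by $g_v$. For $Z\sim g_1$ and $x>0$, we use the Gaussian concentration bounds
\begin{equation}\label{conc}
\E e^{x|Z|}\le e^{x\sqrt d+x^2/2},\qquad \P\{|Z|>\sqrt d+x\}\le e^{-x^2/2},
\end{equation}
and the inequalities of Laurent and Massart~\cite[Lemma~1]{LM},
\begin{equation}\label{LM}
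\P\{|Z|^2\ge d+2\sqrt{dx}+2x\}\le e^{-x},\qquad \P\{|Z|^2\le d-2\sqrt{dx}\}\le e^{-x}.
\end{equation}

\subsection{Examples}
Condition~\eqref{ss} says precisely that every one-dimensional projection of $\Lambda$ satisfies the supersmoothness assumption of~\cite{PR}, with common constants. It is preserved when $\Lambda$ is convolved with any probability measure.

\begin{ex}
A mixture of $\N(m,\Sigma)$ and $\N(m',\Sigma')$ with $\Sigma'-\Sigma\succeq2c_2I$ satisfies~\eqref{ss} with $\gamma=2$.
\end{ex}
\begin{ex}
For $\gamma<2$, the stable laws with $\H(u)=e^{-c_2|u|^\gamma}$ and with $\H(u)=e^{-c_2\sum_j|u_j|^\gamma}$ satisfy~\eqref{ss} in every dimension. For any $\gamma$, so does every law whose characteristic function is supported in $\{c_2|u|^\gamma\le\log c_1\}$.
\end{ex}

\section{Fourier-based estimation procedure}\label{sec3}
Let $U=U_n$ be the positive solution of
\begin{equation}\label{U}
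c_2U^\gamma+U^2/2=L/2.
\end{equation}
\begin{enumerate}
\item Compute $\phi_n(u)=n^{-1}\sum_je^{\i\langle u,X_j\rangle}$.
\item For the unit vectors $\omega=\mathbf e_j$ and $\omega=(\mathbf e_j+\mathbf e_k)/\sqrt2$, $j<k$, set
\[
y_\omega=\Log\frac{\phi_n((U+U^{-1})\omega)}{\phi_n(U\omega)},\qquad \tilde\sigma^2_\omega=-\frac{\operatorname{Re}y_\omega}{1+1/(2U^2)},
\]
with $y_\omega=0$ if the logarithm is undefined.
\item Put $\tilde p=|\phi_n(U\mathbf e_1)|\exp(U^2\tilde\sigma^2_{\mathbf e_1}/2)$ and
\[
\tilde m_j=U\operatorname{Im}y_{\mathbf e_j},\quad \tilde\Sigma_{jj}=\tilde\sigma^2_{\mathbf e_j},\quad \tilde\Sigma_{jk}=\tilde\sigma^2_{(\mathbf e_j+\mathbf e_k)/\sqrt2}-\tfrac12(\tilde\Sigma_{jj}+\tilde\Sigma_{kk}).
\]
Then replace $\tilde p,\tilde m,\tilde\Sigma$ by their images under $\Pi$.
\item If $d=1$ and $p_0>1/2$, solve~\eqref{phi} for $\zeta$ and substitute $\phi_n,\tilde p,\tilde m,\tilde\Sigma$. Let $\tilde\zeta(u)$ be the projection of the result onto the disc $\mathbb D=\{|z-1|\le(1-p_0)/p_0\}$, and put $\tilde s=\F^{-1}[1_{[-U,U]}\Log\tilde\zeta]$.
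\end{enumerate}

\begin{lem}\label{pilot}
Let $d$ be bounded by a fixed power of $L$, and put $\eta=dL^2e^{-c_2U^\gamma}$. For every $\mu\in\Sd_d$, the event
\[
\A_n=\bigl\{\max(|\tilde p-p|,|\tilde m-m|,|\tilde\Sigma-\Sigma|)\le\eta\bigr\}
\]
has probability at least $1-n^{-2}$.
\end{lem}
\begin{proof}
By Hoeffding's inequality, $|\phi_n-\phi|\le4\sqrt{L/n}$ at all the frequencies of step~2, except with probability at most $8d^2n^{-4}$. For $t\in\{U,U+U^{-1}\}$, equation~\eqref{U} gives $e^{t^2/2}/\sqrt n\lesssim e^{-c_2U^\gamma}$. With $\eta_0=\sqrt Le^{-c_2U^\gamma}$, formula~\eqref{phi} therefore yields
\[
\phi_n(t\omega)=p\,e^{\i t\langle m,\omega\rangle-t^2\langle\omega,\Sigma\omega\rangle/2}(1+O(\eta_0)).
\]
Since $B/U\to0$, the principal logarithm satisfies
\[
y_\omega=\i\langle m,\omega\rangle/U-\bigl(1+1/(2U^2)\bigr)\langle\omega,\Sigma\omega\rangle+O(\eta_0).
\]
The three errors are thus $O(U^2\eta_0)$, $O(\sqrt d\,U\eta_0)$ and $O(d\eta_0)$. All are $o(\eta)$, and $\Pi$ does not increase them.
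\end{proof}

\section{Semiparametric inference in higher dimensions}\label{sec4}
Let $C_*$ be a large constant, fixed in Section~\ref{pf3}, and define
\begin{gather*}
d_*=\bigl\lceil C_*L^{4/\min(\gamma,2)-1}\bigr\rceil,\qquad D=\min\{d,\sqrt{dL}\},\\
J=J_{n,d}=\max\bigl\{L^{\gamma/2},(LD)^{\gamma/(2+\gamma)}\bigr\}.
\end{gather*}

\textit{Standardisation.} Suppose that $d\le d_*$. Compute $\tilde m,\tilde\Sigma$ from the first half of the sample, and let $\eta$ and $\A_n$ refer to that half. For the second half put
\[
Y_j=X_j-\tilde m+\xi_j,
\]
where the $\xi_j$ are drawn independently from $\N(0,(1+\eta)I-\tilde\Sigma)$. On $\A_n$ we have $0\preceq\eta I+\Sigma-\tilde\Sigma\preceq2\eta I$. Given the first half, $Y_j$ then has the law of $\Theta+Z$, where
\begin{equation}\label{Theta}
\Theta=\begin{cases}\Theta_0,&\text{if $X_j$ comes from }\N(m,\Sigma),\\ \Theta_0+\Theta_1,&\text{if $X_j$ comes from }\mu^\circ.\end{cases}
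\end{equation}
Here $\Theta_0\sim\N(m-\tilde m,\eta I+\Sigma-\tilde\Sigma)$, $\Theta_1\sim\Lambda$ and $Z\sim g_1$ are independent.

\medskip
\textit{Intermediate dimensions.} Let $\gamma<2$ and $L^{\gamma/2}\le d<d_*$. For $z\in(0,1)$ put $f_z=g_{1-z}/g_1$. Completing the square gives
\begin{equation}\label{tilt}
f_z(y)\,g_1(y-\theta)=e^{-z|\theta|^2/2}\,g_{1-z}\bigl(y-(1-z)\theta\bigr).
\end{equation}
Hence, as in \cite[Lemma~2.3]{DIKP}, the statistic
\[
W_z(y)=f_z(y)\Bigl(1,\ \frac{y}{1-z},\ \frac{yy^\top}{(1-z)^2}-\frac{I}{1-z}\Bigr)
\]
satisfies
\begin{equation}\label{unb}
\E W_z(\theta+Z)=e^{-z|\theta|^2/2}\,\Phi(\theta),\qquad \Phi(\theta):=(1,\theta,\theta\theta^\top).
\end{equation}
With a small constant $a>0$, fixed in Section~\ref{pf2}, choose
\[
N=\lceil aJ\rceil,\qquad l=6\lceil L/J\rceil,\qquad k=2Nl,\qquad h=D/(4dk).
\]
Define a polynomial $q$ of degree $l$ from the Fej\'er kernel, and sharpen it by the standard binomial amplification:
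\begin{gather*}
q(\cos^2x)=\cos^2x\,\Bigl(\frac{\sin lx}{l\sin x}\Bigr)^2,\\
P(t)=\sum_{j=N}^{2N-1}\binom{2N-1}{j}q(t)^j(1-q(t))^{2N-1-j}=:\sum_{j=1}^ka_jt^j.
\end{gather*}
Let $S=(S_0,S_1,S_2)$ be the average of $\sum_{j=1}^ka_jW_{jh}(Y_i)$ over the second half of the sample. The estimates are
\begin{gather*}
\hat p=\Pi(S_0),\qquad \hat m=\Pi(\tilde m+S_1/\hat p),\\
\hat\Sigma=\Pi\bigl(\tilde\Sigma-\eta I+S_2/\hat p-(\hat m-\tilde m)(\hat m-\tilde m)^\top\bigr).
\end{gather*}

\textit{High dimensions.} Let $d\ge d_*$. If $\gamma>2$, replace $(\gamma,c_1)$ by $(2,c_1e^{c_2})$, which enlarges the class. The first $d_*$ coordinates of $X_j$ have a law in $\Sd_{d_*}$. Standardise these coordinates as above, and assign $X_j$ to the normal component if
\begin{equation}\label{rule}
|Y_j|^2\le d_*+24\sqrt{d_*L}.
\end{equation}
Exchange the two halves to classify the remaining observations. Estimate $p$, $m$ and $\Sigma$ by the proportion, the sample mean and the sample covariance matrix of the selected vectors $X_j\in\R^d$, and apply $\Pi$.

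\section{Convergence analysis}\label{sec5}
\subsection{Low dimensions}
\begin{thm}\label{thm1}
Let $\gamma>0$, and let $d=d_n$ satisfy $d\log(e+L/d)=o(L^{\min(\gamma,2)/2})$. Then each of $\RR^p_{n,d}$, $\RR^m_{n,d}$, $\RR^\Sigma_{n,d}$ equals
\[
e^{-(1+o(1))c_2U^\gamma}=\begin{cases}
\exp\{-(c_2+o(1))(\log n)^{\gamma/2}\},&\gamma<2,\\
n^{-c_2/(1+2c_2)+o(1)},&\gamma=2,\\
n^{-1/2+o(1)},&\gamma>2.
\end{cases}
\]
If $d=1$ and $p_0>1/2$, the same holds for $\inf_{\hat s}\sup_{\Sd_1}\E\|\hat s-s\|_{L^2}$. These rates are attained by the estimates of Section~\ref{sec3}.
\end{thm}

\begin{remark}
The remark following Theorem~2 in~\cite{PR} asserts polynomial rates for all $\gamma>0$. With $U_n^2\asymp\log n$, however, the second term of~\eqref{old} is $\exp\{-c(\log n)^{\gamma/2}\}$, so that calculation needs $\gamma\ge2$. Theorem~\ref{thm1} shows that for $\gamma<2$ no estimate has a polynomial rate on $\Sd_1$. For $\gamma=2$ and $\bar\sigma=1$, the best exponent in~\eqref{old} is $c_2\eps^2/(1+2c_2\eps^2)$. Its limit as $\eps\to1$ is therefore optimal, and it remains optimal for all $d=o(\log n)$.
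\end{remark}

\subsection{Arbitrary dimension}
We now state the main result.
\begin{thm}\label{thm2}
Let $0<\gamma<2$. There are constants $c,C>0$ such that, for all large $n$ and all $1\le d\le n$,
\begin{gather*}
n^{-1/2}+e^{-CJ_{n,d}}\ \lesssim\ \RR^p_{n,d}\ \lesssim\ n^{-1/2}+e^{-cJ_{n,d}},\\
\sqrt{d/n}+e^{-CJ_{n,d}}\ \lesssim\ \RR^m_{n,d},\ \RR^\Sigma_{n,d}\ \lesssim\ \sqrt{d/n}+e^{-cJ_{n,d}},
\end{gather*}
where
\[
J_{n,d}=\begin{cases}
L^{\gamma/2},&d\le L^{\gamma/2},\\
(dL)^{\gamma/(2+\gamma)},&L^{\gamma/2}\le d\le L,\\
(dL^3)^{\gamma/(4+2\gamma)},&d\ge L.
\end{cases}
\]
The upper bounds are attained by the estimates of Section~\ref{sec3} for $d<L^{\gamma/2}$, and by those of Section~\ref{sec4} otherwise.
\end{thm}

\begin{remark}
It follows that $-\log\RR^p_{n,d}\asymp\min\{J_{n,d},L\}$. So $p$ can be estimated at a polynomial rate if and only if $\liminf d_n/L^{4/\gamma-1}>0$. For $\gamma=1$, which covers Cauchy contamination, the four orders are $L^{1/2}$, $(dL)^{1/3}$, $(dL^3)^{1/6}$ and $L$. The transitions occur at $d\asymp L^{1/2}$, $L$ and $L^3$.
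\end{remark}

The last theorem shows that, above the critical dimension, essentially nothing is lost by not knowing which observations are contaminated.
\begin{thm}\label{thm3}
Let $\gamma>0$ and $d_*\le d\le n$. For every $\mu\in\Sd_d$, with probability at least $1-Cn^{-2}$, the rule~\eqref{rule} assigns all $n$ observations to the components that generated them. Moreover,
\[
\RR^p_{n,d}\asymp n^{-1/2},\qquad \RR^m_{n,d}\asymp\RR^\Sigma_{n,d}\asymp\sqrt{d/n}.
\]
\end{thm}

\begin{remark}
For $\gamma\le2$ the order of $d_*$ cannot be reduced. If $d=o(d_*)$, all three risks exceed the parametric ones by a power of $n$. This follows from Theorem~\ref{thm1} for $\gamma=2$ and from Theorem~\ref{thm2} for $\gamma<2$. We do not determine the best values of $c$, $C$ and $C_*$. The estimates use the constants of the class, and $s$ is estimated only for $d=1$.
\end{remark}

\section{Proofs}\label{sec6}
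\subsection{Auxiliary results}
For $d\le n$ we have the parametric lower bounds
\begin{equation}\label{param}
\RR^p_{n,d}\gtrsim n^{-1/2},\qquad \RR^m_{n,d},\ \RR^\Sigma_{n,d}\gtrsim\sqrt{d/n}.
\end{equation}
For the first, fix $m,\Sigma,\Lambda$ and compare two weights at distance $cn^{-1/2}$; the sample is no more informative than its Bernoulli labels. The others are the classical bounds in the normal submodel $p=1$. They follow from Fano's lemma~\cite[Chapter~2]{Ts} applied to $\N(\delta\omega,I)$ and to $\N(0,(I+\delta\omega\omega^\top)/2)$. Here $\delta=c\sqrt{d/n}$, and $\omega$ runs over $e^{cd}$ unit vectors with pairwise scalar products in $[-1/2,1/2]$. For bounded $d$, two hypotheses suffice.

The first lemma is the source of the gain in high dimension.
\begin{lem}\label{ball}
Let the characteristic function of a random vector $\Theta\in\R^d$ satisfy the bound~\eqref{ss}, and put $c_3=c_2^{2/\gamma}/2$. For $0<x\le d/16$,
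\[
\P\{|\Theta|^2\le c_3\,d\,x^{1-2/\gamma}\}\le2c_1e^{-x/2}.
\]
\end{lem}
\begin{proof}
Take $\lambda=(2/d)(x/c_2)^{2/\gamma}$ and $Z\sim g_1$ independent of $\Theta$. By~\eqref{LM},
\[
\E e^{-\lambda|\Theta|^2/2}=\E e^{\i\sqrt\lambda\langle Z,\Theta\rangle}\le c_1e^{-c_2(\lambda d/2)^{\gamma/2}}+\P\{|Z|^2\le d/2\}\le2c_1e^{-x}.
\]
The event in the lemma is $\{\lambda|\Theta|^2\le x\}$, so Markov's inequality applies.
\end{proof}

The next lemma turns an approximation of a normal law by wider normal laws into a lower bound. For $\gamma\le2$ and $w>0$, put
\[
\psi(w)=\sup_{t\ge0}\,(c_2t^\gamma-wt^2/2).
\]
Note that $\psi\ge0$, and that $\psi(w)\to0$ as $w\to\infty$.

\begin{lem}\label{two}
Let $\gamma\le2$. There are constants $A_0,c_0>0$ with the following property. Let $v,\tau,w>0$, $v+2\tau\le1$ and $A\ge A_0$. Let $Q$ be a finite signed measure with $Q(\R^d)=1$, and put $\Delta=g_v-g_{v+2\tau+w}*Q$. If $\kappa>0$ satisfies
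\begin{equation}\label{twocond}
\kappa\|Q\|_1e^{\psi(w)}\le c_0,\qquad n\min\Bigl\{\kappa\|\Delta\|_1,\ \kappa^2\!\int\Delta^2/g_A\Bigr\}\le c_0,
\end{equation}
then each of $\RR^p_{n,d},\RR^m_{n,d},\RR^\Sigma_{n,d}$ is at least $\kappa\tau/(8d)$.
\end{lem}
\begin{proof}
Put $\delta=\kappa\tau/d$, and note that $\kappa\le c_0$. Let $p=(1+p_0)/2$ and $G=g_{v+\tau}$. According to the parameter considered, let $(p',G')$ be
\[
(p+\delta,\ G),\qquad \bigl(p,\ G(\cdot-\delta\mathbf e_1)\bigr)\qquad\text{or}\qquad(p,\ g_{v+\tau+\delta}).
\]
For small $c_0$ these parameters satisfy~\eqref{par}. We have $p'G'-pG=K*g_v$, where $K$ equals, respectively,
\[
\delta g_\tau,\qquad p\bigl(g_\tau(\cdot-\delta\mathbf e_1)-g_\tau\bigr),\qquad p(g_{\tau+\delta}-g_\tau).
\]
In each case $\|K\|_1\le\kappa$, because $\|\partial_{x_1}g_t\|_1\le t^{-1/2}$ and $\|\partial_tg_t\|_1\le d/t$.

Let $R_+-R_-$ be the Jordan decomposition of $K*Q$. Its total mass is $p'-p$, so
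\[
b:=1-p-R_+(\R^d)=1-p'-R_-(\R^d).
\]
For small $c_0$ we have $b\ge(1-p)/2$. With $\varrho=g_A*|K|/\|K\|_1$, define the probability measures
\[
\mu=pG+g_{v+2\tau+w}*R_++b\varrho,\qquad \mu'=p'G'+g_{v+2\tau+w}*R_-+b\varrho.
\]
The covariance matrices of $G$ and $G'$ are at most $(v+2\tau)I\preceq I$. Hence both measures have the form~\eqref{model}. The function $\H$ of $\mu$ satisfies
\begin{align*}
(1-p)|\H(u)|&\le\kappa\|Q\|_1e^{-w|u|^2/2}+be^{-(A-1)|u|^2/2}\\
&\le\bigl(c_0+(1-p)e^{\psi(A-1)}\bigr)e^{-c_2|u|^\gamma},
\end{align*}
and the same holds for $\mu'$ with $p'$ in place of $p$. Since $c_1>1$, both measures lie in $\Sd_d$ if $A_0$ is large and $c_0$ is small.

Next, $\mu'-\mu=K*\Delta$. The Cauchy--Schwarz inequality gives
\[
(K*\Delta)^2\le\bigl(|K|*(\Delta^2/g_A)\bigr)\,(|K|*g_A).
\]
Therefore
\[
\int\bigl(\sqrt{\mu'}-\sqrt\mu\bigr)^2\le\min\Bigl\{\|K*\Delta\|_1,\int\frac{(K*\Delta)^2}{b\varrho}\Bigr\}\le\frac{c_0}{bn}.
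\]
For small $c_0$, the laws of the two samples thus differ by at most $1/2$ on every event. By Le Cam's two-point argument, any estimate errs by at least $\delta/2$ with probability at least $1/4$ under one of them.
\end{proof}

\begin{lem}\label{match}
Let $k\ge1$ be an integer, let $z>0$ satisfy $16ez^2(d+k)\le k$, and put $\rho=\sqrt{k(k+d)}/(4e)$. There is a signed measure $Q$ with $Q(\R^d)=1$ and
\[
\|Q\|_1\le\exp\bigl\{2k\sqrt{zd/\rho}+2k^2z/\rho\bigr\},\qquad \|g_{1-z}-g_1*Q\|_1\le4^{-k}\|Q\|_1.
\]
\end{lem}
\begin{proof}
Let $T_k$ be the Chebyshev polynomial, and let $\lambda_0<\dots<\lambda_k$ be the points of $[0,\rho]$ where $|T_k(1-2\lambda/\rho)|=1$. Let $\ell_0,\dots,\ell_k$ be the Lagrange basis at these nodes. Let $Q$ spread the mass $\E\ell_i(-z|Z|^2)$ uniformly over the sphere $\{|\theta|^2=\lambda_i\}$, for $i=0,\dots,k$. Put
\[
M_j=\int|\theta|^{2j}Q(d\theta),\qquad M_j^*=\E(-z|Z|^2)^j=(-2z)^j(d/2)_j,
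\]
where $(x)_j=x(x+1)\cdots(x+j-1)$. Interpolation gives $M_j=M_j^*$ for $0\le j\le k$. In particular, $Q(\R^d)=1$. For $y>0$ the numbers $\ell_i(-y)$ alternate in sign, so
\[
\sum_i|\ell_i(-y)|=T_k(1+2y/\rho)\le e^{2k\sqrt{y/\rho}}.
\]
The bound on $\|Q\|_1$ now follows from~\eqref{conc}.

Put $\beta_j=1/(4^jj!\,(d/2)_j)$. For independent uniform unit vectors $\omega,\omega'$, we have $\E\langle\omega,\omega'\rangle^{2j}/(2j)!=\beta_j$. Using this and~\eqref{tilt}, we get
\begin{align*}
\int(g_1*Q)^2/g_1&=\iint e^{\langle\theta,\theta'\rangle}Q(d\theta)Q(d\theta')=\sum_j\beta_jM_j^2,\\
\int(g_1*Q)\,g_{1-z}/g_1&=\int e^{-z|\theta|^2/2}Q(d\theta)=\sum_j\beta_jM_jM_j^*,\\
\int g_{1-z}^2/g_1&=(1-z^2)^{-d/2}=\sum_j\beta_j(M_j^*)^2.
\end{align*}
By the Cauchy--Schwarz inequality,
\[
\|g_{1-z}-g_1*Q\|_1^2\le\sum_{j>k}\beta_j(M_j-M_j^*)^2.
\]
We have $j!\ge(j/e)^j$ and
\[
\Bigl(\frac{d+j}{4e}\Bigr)^j\le\max\{(d/2)^j,\,j!/2^j\}\le(d/2)_j\le(d+j)^j.
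\]
For $j>k$ this yields
\[
\frac{\beta_jM_j^2}{\|Q\|_1^2}\le\Bigl(\frac{e^2\rho^2}{j(d+j)}\Bigr)^j\le16^{-j},\qquad
\beta_j(M_j^*)^2\le\Bigl(\frac{ez^2(d+j)}{j}\Bigr)^j\le16^{-j}.
\]
Summing over $j>k$ and using $\|Q\|_1\ge1$ gives the second bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}
\textbf{1. Upper bounds.} The losses for $p,m,\Sigma$ are bounded, so Lemma~\ref{pilot} bounds their risks by $\eta+Cn^{-2}$, as required. For $s$, note that $\zeta$ takes values in $\mathbb D$, where $\Log$ is bounded and bi-Lipschitz. On $\A_n$ and for $|u|\le U$,
\[
|\tilde\zeta(u)-\zeta(u)|\lesssim U^2\eta+e^{U^2/2}|\phi_n(u)-\phi(u)|.
\]
Since $\E|\phi_n(u)-\phi(u)|^2\le1/n$, Plancherel's identity and~\eqref{U} give
\[
\E\|\tilde s-s\|_{L^2}^2\lesssim U\Bigl(U^4\eta^2+\frac{e^{U^2}}n+n^{-2}\Bigr)+\int_U^\infty e^{-2c_2u^\gamma}du=e^{-(2+o(1))c_2U^\gamma}.
\]

\textbf{2. Construction for the lower bounds.} For $\gamma>2$, the lower bounds for $p,m,\Sigma$ follow from~\eqref{param}. Let $\gamma\le2$, so that $U^2\asymp L$. Fix a small $\eps>0$. In steps 2 and 3, the constants $C$ do not depend on $\eps$, while the $o(\cdot)$ terms may. Put
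\[
V=(1+\sqrt\eps)U,\quad \tau=1/L,\quad v=1-2\tau,\quad w=\gamma c_2V^{\gamma-2},\quad w'=w+2\tau.
\]
Then $w'\le C$ and $\psi(w)=c_2V^\gamma-wV^2/2$. Let $\chi(u)=\P\{|u+\eps Z|\le V\}$, and define $Q$ by
\[
\F[Q](u)=e^{w'|u|^2/2}\chi(u)+1-\chi(0).
\]
With $\vartheta=1-w'\eps^2$, completing the square shows that the first term equals
\[
(2\pi\eps^2)^{-d/2}\int_{|y|\le V}\exp\Bigl\{\frac{w'|y|^2}{2\vartheta}\Bigr\}\exp\Bigl\{-\frac{\vartheta}{2\eps^2}\Bigl|u-\frac y\vartheta\Bigr|^2\Bigr\}dy.
\]
The last factor is the Fourier transform of a function with modulus $g_{\vartheta/\eps^2}$. Also, $\F[Q]$ is real and even. Thus $Q$ is a finite signed measure of mass one, and
\[
|Q|\le\delta_0+Mg_{\vartheta/\eps^2},\qquad M=\Bigl(\frac{eV^2}{d\eps^2}\Bigr)^{d/2}e^{w'V^2/(2\vartheta)}.
\]
Here $\delta_0$ is the unit mass at zero, and we bounded the volume of the ball by $(2\pi eV^2/d)^{d/2}$. The assumption on $d$ gives
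\[
\log\|Q\|_1+\psi(w)\le(1+C\eps^2)c_2V^\gamma+o(U^\gamma).
\]
So $\kappa=\exp\{-(1+\eps)c_2V^\gamma\}$ satisfies the first condition in~\eqref{twocond}.

\textbf{3. Distance between the hypotheses.} Let $\Delta=g_v-g_{v+w'}*Q$. Anderson's inequality gives $\chi(u)\le\chi(0)$, whence
\[
0\le\F[\Delta](u)\le e^{-v|u|^2/2}(1-\chi(u)).
\]
By Fourier inversion, \eqref{conc} and $d=o(L)$,
\[
\sup|\Delta|\le\P\bigl\{(v^{-1}+\eps^2)|Z|^2>V^2\bigr\}\le\exp\Bigl\{-\frac{V^2}{2(1+\eps^2)}+o(L)\Bigr\}.
\]
The bound on $|Q|$ also gives $|\Delta(x)|\le(2+M)e^{-\eps^2|x|^2/4}$, with $M\le e^{CL}$. Write $\Delta^2=|\Delta|^{2-\eps}|\Delta|^\eps$ and apply these two bounds to the two factors. With $A=4\eps^{-3}$ we obtain
\[
\int\Delta^2/g_A\le(\sup|\Delta|)^{2-\eps}(2+M)^\eps(2\pi A)^d\le e^{-V^2+C\eps L+o(L)}.
\]
By~\eqref{U}, $n\kappa^2\le e^{U^2}$, while $V^2-U^2\ge c\sqrt\eps L$. For small $\eps$, the second condition in~\eqref{twocond} therefore holds. Lemma~\ref{two} bounds the three risks from below by
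\[
\kappa\tau/(8d)\ge\exp\{-(1+C\sqrt\eps+o(1))c_2U^\gamma\}.
\]
It remains to let $\eps\to0$.

\textbf{4. Lower bound for $s$.} For $\gamma\le2$, use the pair $\mu,\mu'$ of Lemma~\ref{two} with $p'=p+\delta$. Its Hellinger distance is $O(n^{-1/2})$. So the two characteristic functions differ by $O(n^{-1/2})$, which is $o(\delta)$ for small $\eps$. By~\eqref{phi}, the two functions $\zeta$ differ by at least $c\delta$ on $[-1,1]$. Hence the two densities $s$ are at $L^2$-distance at least $c\delta$, and the two-point argument applies. For $\gamma>2$, the pair used for $p$ in~\eqref{param} has a common $\Lambda$, and its densities $s$ are at distance at least $cn^{-1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm2}}\label{pf2}
\textbf{1. Lower bounds.} By~\eqref{param}, it suffices to bound the risks from below by $e^{-CJ}$. If $J>L/40$, this also follows from~\eqref{param}. Let $J\le L/40$, and put
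\[
w=\tau=J^{1-2/\gamma},\qquad z=3w,\qquad v=1-z.
\]
The definition of $J$ gives $L\le J^{2/\gamma}$ and $LD\le J^{1+2/\gamma}$. Consequently,
\[
Lw\le J,\qquad LDw\le J^2,\qquad \psi(w)=Cw^{-\gamma/(2-\gamma)}=CJ.
\]
Since $d/L\le1+(D/L)^2$, we get $z^2(1+d/L)\le27(J/L)^2\le1/(16e)$. So Lemma~\ref{match} applies with $k=\lceil L\rceil$. For this choice $k^2/\rho\lesssim L$ and $k^2d/\rho\lesssim LD$, and hence
\[
\log\|Q\|_1\lesssim\sqrt{LDw}+Lw\lesssim J.
\]
Take $\kappa=c_0e^{-\psi(w)}/\|Q\|_1$. As $v+2\tau+w=1$, we have $\Delta=g_{1-z}-g_1*Q$ and
\[
n\kappa\|\Delta\|_1\le c_0n4^{-L}\le c_0.
\]
Lemma~\ref{two} gives the lower bound $\kappa\tau/(8d)$. It is at least $e^{-CJ}$, because $J\ge d^{\gamma/(4+2\gamma)}$.

\textbf{2. Reduction of the upper bounds.} For $d<L^{\gamma/2}$ they follow from Lemma~\ref{pilot}, and for $d\ge d_*$ from Theorem~\ref{thm3}. Let $L^{\gamma/2}\le d<d_*$, with $N,l,k,h$ as in Section~\ref{sec4}. Then
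\[
L^{\gamma/2}\le J=(LD)^{\gamma/(2+\gamma)}\le\min\{d,CL\},\qquad k\le CaL,
\]
where $C$ does not depend on $a$. The quantities $d$ and $1/h$ are bounded by powers of $L$, and every power of $L$ is $e^{o(J)}$.

The complement of $\A_n$ contributes $O(n^{-2})$ to the risks. From now on we condition on the first half of the sample and assume that $\A_n$ holds. We have
\[
\E\Phi(\Theta_0)=\bigl(1,\ m-\tilde m,\ \eta I+\Sigma-\tilde\Sigma+(m-\tilde m)(m-\tilde m)^\top\bigr).
\]
Since $\hat p\ge p_0$ and $\Pi$ is a contraction, the errors of $\hat p,\hat m,\hat\Sigma$ are at most $C|S-p\E\Phi(\Theta_0)|$. We show that the expectation of this quantity is at most $e^{-cJ}$.

\textbf{3. Stochastic error.} On $[0,1]$ we have $0\le q\le1$, and hence $0\le P\le1$. Bernstein's inequality for the growth of a polynomial outside an interval gives, for complex $t$ with $|t|=1$,
\[
|P(t)|\le\bigl(|2t-1|+\sqrt{|2t-1|^2+1}\bigr)^k\le7^k.
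\]
Thus $|a_j|\le7^k$. For $z\in[h,kh]$ we have $z\le1/4$ and $dz^2\le L/16$. Also,
\[
f_z^2=(1-z^2)^{-d/2}f_{z'},\qquad z'=2z/(1+z)\ge h.
\]
Applying~\eqref{tilt} with $z'$, we get, uniformly in $\theta$,
\[
\E|W_z(\theta+Z)|^2\lesssim e^{dz^2}e^{-h|\theta|^2/2}(d^2+|\theta|^4)\lesssim n^{1/16}(d^2+h^{-2}).
\]
If $a$ is so small that $7^k\le n^{1/8}$, then
\[
\E|S-\E S|\lesssim n^{-1/2}\,k7^k\,n^{1/32}(d+h^{-1})\le n^{-1/4}\le e^{-cJ}.
\]

\textbf{4. Bias.} By~\eqref{unb}, $\E S=\E[\Phi(\Theta)F(\Theta)]$, where $F(\theta)=P(e^{-h|\theta|^2/2})\in[0,1]$. Put $r^2=64/(hl^2)$. We claim that
\begin{equation}\label{flat}
\begin{aligned}
1-F(\theta)&\le4^{-N}&&\text{if }|\theta|\le r/32,\\
F(\theta)&\le4^{-N}e^{-h|\theta|^2/2}&&\text{if }|\theta|\ge r.
\end{aligned}
\end{equation}
The union bound for binomial tails gives $P\le(4q)^N$ and $1-P\le(4(1-q))^N$ on $[0,1]$. Let $t=e^{-h|\theta|^2/2}$. If $|\theta|\le r/32$, then $1-t\le1/(32l^2)$. Since $q(1)=1$, Markov's inequality for polynomials, $|q'|\le2l^2$, gives $1-q(t)\le1/16$. If $|\theta|\ge r$, then $1-t\ge1-e^{-32/l^2}\ge16/l^2$, because $l\ge6$. Hence $q(t)\le t/(l^2(1-t))\le t/16$. This proves~\eqref{flat}.

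For large $n$ we have $N\le2aJ$ and $6L/J\le l\le L$, so
\[
\frac1L\le r^2=\frac{512\,dN}{Dl}\le171\,a\,\frac{dJ^2}{LD}=171\,a\,dJ^{1-2/\gamma}.
\]
Choose $a$ so small that also $r^2\le c_3d(J/16)^{1-2/\gamma}$. Apply Lemma~\ref{ball} to $\Theta_0+\Theta_1$ with $x=J/16\le d/16$. Together with~\eqref{flat}, this gives
\[
\E\bigl[|\Phi(\Theta_0+\Theta_1)|\,F(\Theta_0+\Theta_1)\bigr]\lesssim(1+r^2)e^{-J/32}+(1+h^{-1})4^{-N}\le e^{-cJ}.
\]
Finally, $|\Theta_0|$ is stochastically bounded by $\eta+\sqrt{2\eta}\,|Z|$, and $1/\eta$ exceeds every power of $L$. Thus $\E|\Phi(\Theta_0)|^2\lesssim1$, and $\P\{|\Theta_0|>r/32\}\le n^{-2}$ by~\eqref{conc}. By~\eqref{flat} and the Cauchy--Schwarz inequality,
\[
\E\bigl[|\Phi(\Theta_0)|\,(1-F(\Theta_0))\bigr]\lesssim4^{-N}+n^{-1}.
\]
In view of~\eqref{Theta}, the last two displays give $|\E S-p\E\Phi(\Theta_0)|\le e^{-cJ}$. \qed

\subsection{Proof of Theorem~\ref{thm3}}\label{pf3}
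As explained in Section~\ref{sec4}, we may assume that $\gamma\le2$. Take $C_*\ge96$, so that $d_*\ge96L$, and put $t=\sqrt{d_*L}$. Condition on the half-sample used for standardisation, and assume that $\A_n$ holds. By~\eqref{LM} and the normal tail bound, with probability at least $1-4n^{-3}$,
\[
\bigl||Z|^2-d_*\bigr|\le10t,\qquad 2|\langle\Theta,Z\rangle|\le2|\Theta|\sqrt{6L}\le|\Theta|^2/2+12t.
\]
On this event,
\[
|\Theta|^2/2-22t\ \le\ |\Theta+Z|^2-d_*\ \le\ 3|\Theta|^2/2+22t.
\]
For an observation from the normal component, $|\Theta|=|\Theta_0|\le1$ with probability at least $1-n^{-3}$, and then~\eqref{rule} holds. For an observation from $\mu^\circ$, apply Lemma~\ref{ball} with $x=6L$. If $C_*$ is large enough, then with probability at least $1-2c_1n^{-3}$,
\[
|\Theta|^2>c_3d_*(6L)^{1-2/\gamma}\ge c_36^{1-2/\gamma}\sqrt{C_*}\;t\ge100t,
\]
and then~\eqref{rule} fails. Lemma~\ref{pilot} and a union bound over both halves prove the first assertion.

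Outside an event of probability $O(n^{-2})$, our estimates therefore coincide with those computed from the true labels. The proportion of normal observations has mean error at most $n^{-1/2}$. Their number is at least $p_0n/2$, except with probability at most $e^{-cn}$. Given the labels, their sample mean and covariance matrix then have mean errors $O(\sqrt{d/n})$ in the Euclidean and the operator norm, since $d\le n$ and $\Sigma\preceq I$; see \cite[Theorem~4.7.1]{Ve}. On symmetric matrices, $\Pi$ truncates the eigenvalues. It is therefore also a nearest-point map in the operator norm, so it at most doubles the error. The losses are bounded, and the upper bounds follow. The lower bounds are~\eqref{param}. \qed

\end{document}
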